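# A short proof of discrete-time Cucker–Smale flocking with alternating leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the flocking theorem of Li and Ha for the discrete-time Cucker–Smale model with alternating leaders. It uses an explicit functional of the velocities that decreases at every step, whichever agent is leading. One telescoping sum then bounds the positions. No products of matrices, blocks of time or self-bounding arguments are needed. For $N\ge2$ agents, a time step $h\le 1/N$ and a neighbor graph that is rooted at every step, we obtain exponential flocking under one integral condition on the initial data. Each of the three hypotheses of Li and Ha implies this condition, and it holds for all initial data when the decay exponent satisfies $2\beta(N-1)\le1$.

**Index Terms.** Cucker–Smale model, alternating leaders, rooted digraph, Lyapunov functional, flocking.

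## I. Introduction

This paper gives an elementary proof of flocking for Cucker–Smale (C-S) agents whose leader may change at every step. In the model of [3], agent $i\in\{1,\dots,N\}$ has a position $x_i\in\mathbb R^d$ and a velocity $v_i\in\mathbb R^d$. On a switching network, with time step $h>0$, these evolve by

$$
\begin{aligned}
x_i(t+1)&=x_i(t)+hv_i(t),\\
v_i(t+1)&=v_i(t)+h\sum_{j\ne i}\chi_{ij}(t)\,\psi(|x_i(t)-x_j(t)|)\,[v_j(t)-v_i(t)],\\
\psi(r)&=(1+r^2)^{-\beta},\qquad \beta\ge0 .
\end{aligned}\tag{1}
$$

Here $\chi_{ij}(t)$ is $1$ if $j$ influences $i$ at time $t$, and $0$ otherwise. Flocking means that relative positions stay bounded and relative velocities tend to zero.

Li and Ha [9] studied (1) under rooted leadership with alternating leaders and $h<1/(N+1)$. They proved flocking for all data when $2\beta(N-1)^2<1$, and under explicit smallness conditions otherwise. Their proof relies on the theorem of Cao, Morse and Anderson [1] on compositions of $(N-1)^2$ rooted graphs, followed by the self-bounding argument of [3] in three cases. Cucker and Dong [2] later treated switching directed topologies with the better threshold $1/(2(N-1))$ for $\beta$. Dong, Ha, Jung and Kim [5] treated random switching.

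The shortest earlier route that we know is the deterministic core of [5]. It has four stages:

1. Show that any two rows of a product of $N-1$ rooted stochastic matrices with positive diagonals have a positive entry in a common column ([12]; see also [13, Lemma 6]).
2. Assuming a bound on the positions, bound these entries from below and apply Dobrushin's ergodicity coefficient [4].
3. Iterate over blocks of time and sum the resulting series.
4. Recover the assumed bound on the positions from that sum.

Products enter because the velocity diameter need not decrease in one step. The assumed bound then serves to control the weights over a whole block. We avoid both by adding to the diameter a weighted sum of distances between *groups* of agents. The new functional obeys a one-step inequality (Proposition 2.1). Summing that inequality gives flocking (Theorem 3.1), and the theorem of Li and Ha follows with its original constants (Theorem 3.2).

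Several ingredients are borrowed. In a rooted graph, one of any two disjoint nonempty sets has an entering arc. This observation underlies [13, Lemma 6] and the theory of Sarymsakov matrices [11], [1]. Splitting a common weight off two convex combinations is the idea behind [4]. Bounding positions through an integral of $\psi$ is due to Ha and Liu [7], for all-to-all coupling in continuous time. Geometrically weighted sums of ordered values were used for cut-balanced consensus in [8].

Our contribution is the functional (3) and its one-step inequality, which we have not seen elsewhere. The threshold $1/(2(N-1))$ is not new. We know [2] only from its abstract, so we also claim no priority for the endpoint $2\beta(N-1)=1$.

Section II describes the networks and proves the one-step inequality. Section III proves the flocking theorems. Section IV contains two examples, which the proofs do not use, and Section V concludes.

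**Notation:** Throughout, $N\ge2$ and $t\in\mathbb N=\{0,1,\dots\}$. We write $|\cdot|$ for the Euclidean norm and $\#A$ for the size of a set. The diameter of $u=(u_1,\dots,u_N)\in(\mathbb R^d)^N$ is $D(u)=\max_{i,j}|u_i-u_j|$. A matrix $F$ is stochastic if it is nonnegative with row sums $1$. It acts by $(Fu)_i=\sum_jF_{ij}u_j$.

## II. Preliminaries

### A. Rooted graphs and alternating leaders

The neighbor graph $\mathcal G_t$ has vertices $1,\dots,N$, and an arc $j\to i$ whenever $\chi_{ij}(t)=1$.

**Definition 2.1.** A digraph is *rooted* if some vertex, called a root, has a directed path to every other vertex. Following [9], system (1) is under *rooted leadership with alternating leaders* if each $\mathcal G_t$ has a root with no incoming arc, called the leader, and the leader is not the same for all $t$.

We will use only that each $\mathcal G_t$ is rooted.

### B. A one-step consensus estimate

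For $u\in(\mathbb R^d)^N$ and $0\le k\le N-1$, define

$$
D_k(u)=\max_{\#A+\#B=k+2}\ \ \min_{i\in A,\ j\in B}|u_i-u_j|,\tag{2}
$$

where $A$ and $B$ are nonempty subsets of $\{1,\dots,N\}$, possibly overlapping. Then $D_0=D$ and $0\le D_k\le D$. Also $D_{N-1}=0$, since two subsets of total size $N+1$ must meet. For $0<\varepsilon\le\frac12$, put

$$
\mathcal L_\varepsilon(u)=\sum_{k=0}^{N-2}\varepsilon^kD_k(u).\tag{3}
$$

This is nondecreasing in $\varepsilon$, and

$$
D(u)\le\mathcal L_\varepsilon(u)\le2D(u).\tag{4}
$$

**Proposition 2.1.** *Let $0<\varepsilon\le\frac12$. Let $F$ be a stochastic matrix with $F_{ii}\ge\varepsilon$ for all $i$, and $F_{ij}\ge\varepsilon$ for every arc $j\to i$ of some rooted digraph on $\{1,\dots,N\}$. Then, for every $u$,*

$$
\mathcal L_\varepsilon(Fu)\le\mathcal L_\varepsilon(u)-\varepsilon^{N-1}D(u).\tag{5}
$$

*Proof.* Write $u'=Fu$. If $F_{ip}\ge\varepsilon$, then $u_i'=\varepsilon u_p+(1-\varepsilon)y$ with $y$ in the convex hull of $u_1,\dots,u_N$. This hull has diameter $D(u)$, so

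$$
|u_i'-u_j'|\le\varepsilon|u_p-u_j|+(1-\varepsilon)D(u)\qquad\text{whenever }F_{ip}\ge\varepsilon,\tag{6}
$$

where we also used $F_{jj}\ge\varepsilon$. We claim that

$$
D_k(u')\le\varepsilon D_{k+1}(u)+(1-\varepsilon)D(u),\qquad0\le k\le N-2.\tag{7}
$$

Let $A,B$ attain the maximum in $D_k(u')$. If they meet, then $D_k(u')=0$. Otherwise one of them, say $A$, misses a given root. A path from that root to $A$ contains an arc $p_0\to i_0$ with $p_0\notin A$ and $i_0\in A$. The sets $A\cup\{p_0\}$ and $B$ have total size $k+3$, so

$$
|u_p-u_j|\le D_{k+1}(u)\quad\text{for some }p\in A\cup\{p_0\},\ j\in B.
$$

Take $i=p$ if $p\in A$, and $i=i_0$ if $p=p_0$. Then $i\in A$ and $F_{ip}\ge\varepsilon$, so (6) gives (7).

Now multiply (7) by $\varepsilon^k$ and sum over $k$. Since $D_0=D$ and $D_{N-1}=0$,

$$
\mathcal L_\varepsilon(u')\le\big(\mathcal L_\varepsilon(u)-D(u)\big)+(1-\varepsilon^{N-1})D(u),
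$$

which is (5). ∎

## III. Flocking analysis

### A. Relative variables and the flocking matrix

As in [9], let $\hat x=(x_i-x_N)_{i<N}$ and $\hat v=(v_i-v_N)_{i<N}$. Then

$$
|\hat x|\le\sqrt{N-1}\,D(x),\qquad|\hat v|\le\sqrt{N-1}\,D(v).\tag{8}
$$

The velocity equation in (1) is $v(t+1)=F(t)v(t)$, where

$$
F_{ij}(t)=h\chi_{ij}(t)\,\psi(|x_i(t)-x_j(t)|)\quad(j\neq i),\qquad F_{ii}(t)=1-\sum_{j\ne i}F_{ij}(t).
$$

### B. The basic estimate

Assume that $h\le1/N$ and that every $\mathcal G_t$ is rooted. Along a solution of (1), set

$$
X(t)=D(x(0))+h\sum_{\tau<t}D(v(\tau)),\qquad\varepsilon_t=h\psi(X(t)),\qquad\mathcal L(t)=\mathcal L_{\varepsilon_t}(v(t)).
$$

The sequence $\varepsilon_t$ is nonincreasing, and $0<\varepsilon_t\le h\le\frac12$. The triangle inequality gives $D(x(t))\le X(t)$, so $F_{ij}(t)\ge\varepsilon_t$ on the arcs of $\mathcal G_t$. Also $F_{ii}(t)\ge1-(N-1)h\ge h\ge\varepsilon_t$. Hence Proposition 2.1 applies at every step:

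$$
\mathcal L(t+1)\le\mathcal L_{\varepsilon_t}(v(t+1))\le\mathcal L(t)-\varepsilon_t^{N-1}D(v(t)).\tag{9}
$$

### C. Flocking behavior

**Theorem 3.1.** *Let $0<h\le1/N$, let every $\mathcal G_t$ be rooted, and suppose that*

$$
2D(v(0))<h^{N-2}\int_{D(x(0))}^\infty\psi(r)^{N-1}\,dr.\tag{10}
$$

*Define $R<\infty$ by $2D(v(0))=h^{N-2}\int_{D(x(0))}^R\psi(r)^{N-1}dr$. Then the solution of (1) satisfies, for all $t\in\mathbb N$,*

$$
D(x(t))\le R,\qquad D(v(t))\le2D(v(0))\Big(1-\tfrac12\big(h\psi(R)\big)^{N-1}\Big)^t,
$$

*and $\hat x(t)$ converges. If $2\beta(N-1)\le1$, the integral in (10) diverges, so (10) holds for all initial data.*

*Proof.* Since $\psi$ is nonincreasing and $X(t+1)-X(t)=hD(v(t))$, estimate (9) gives

$$
h^{N-2}\int_{X(t)}^{X(t+1)}\psi(r)^{N-1}dr\le\varepsilon_t^{N-1}D(v(t))\le\mathcal L(t)-\mathcal L(t+1).
$$

Summing over time and using (4),

$$
h^{N-2}\int_{D(x(0))}^{X(t)}\psi(r)^{N-1}dr\le\mathcal L(0)\le2D(v(0)).
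$$

Thus $D(x(t))\le X(t)\le R$, and so $\varepsilon_t\ge h\psi(R)$. By (9) and (4),

$$
\mathcal L(t+1)\le\Big(1-\tfrac12\big(h\psi(R)\big)^{N-1}\Big)\mathcal L(t).
$$

Iterating and using (4) once more gives the bound on $D(v(t))$. By (8), the increments $h\hat v(t)$ of $\hat x(t)$ are absolutely summable, so $\hat x(t)$ converges. ∎

It remains to check that the hypotheses of Li and Ha imply (10). In their statement $d=3$, and $\lambda\ge1$ is a constant with $|\hat v|\le\lambda|\hat v|_\infty$ for all $\hat v$. We need only $\lambda\ge1$.

**Theorem 3.2** (Li and Ha [9, Theorem 3.1]). *Let (1) be under rooted leadership with alternating leaders, with $0<h<1/(N+1)$. Put*

$$
a=2\sqrt2\,\lambda\,h^{1-(N-1)^2}(N-1)^2|v(0)|,\qquad b=1+\sqrt2\,|\hat x(0)|,\qquad s=2\beta(N-1)^2.
$$

*Suppose that one of the following holds:*

1. *$s<1$;*
2. *$s=1$ and $|v(0)|<\dfrac{h^{(N-1)^2-1}}{2\sqrt2\,(N-1)^2\lambda}$;*
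3. *$s>1$ and*

$$
\Big(\frac1a\Big)^{\frac1{s-1}}\Big[\Big(\frac1s\Big)^{\frac1{s-1}}-\Big(\frac1s\Big)^{\frac s{s-1}}\Big]-b>\frac{8\lambda^2|v(0)|^2}{N^2}(sa)^{\frac1{s-1}}+\frac{4\sqrt2\,\lambda|v(0)|}{N}.\tag{11}
$$

*Then $\hat x(t)$ is bounded, $\hat v(t)\to0$ exponentially, and $\hat x(t)$ has a limit as $t\to\infty$.*

*Proof.* We have $D(x(0))\le\sqrt2\,|\hat x(0)|=b-1$ and $D(v(0))\le\sqrt2\,|v(0)|$. As $h<1\le\lambda$, the latter gives $2h^{2-N}D(v(0))\le a$. Moreover,

$$
\psi(r)^{N-1}\ge(1+r)^{-2\beta(N-1)}\ge(1+r)^{-s}.
$$

Therefore (10) follows from

$$
a<\int_b^\infty z^{-s}\,dz.
$$

This is clear if $s\le1$ or $a=0$. Otherwise (11) implies $b<(sa)^{-1/(s-1)}$, whence

$$
a<\frac{b^{1-s}}{s}<\frac{b^{1-s}}{s-1}=\int_b^\infty z^{-s}\,dz.
$$

Theorem 3.1 and (8) now give all three conclusions. ∎

## IV. Examples

*A step in which the diameter does not decrease.* Let $N\ge3$, $\beta=0$ and $\varepsilon=h\le1/N$. Take the chain $1\to2\to\dots\to N$ and the scalar velocities $u=(0,1,\dots,1)$. One step gives $u'=(0,1-h,1,\dots,1)$, so the diameter is still $1$.

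Before the step, $D_0=\dots=D_{N-2}=1$. Afterwards only $D_{N-2}$ has changed, and it equals $1-h$. Thus $\mathcal L_h$ drops by exactly $h^{N-1}$, and (5) holds with equality.

*The parameters simulated in [9].* These are $N=3$, $h=0.2$ and $\beta=\frac14$. Here $s=2$ and $a=1000\sqrt2\,\lambda|v(0)|$. Condition (11) forces $a<\frac14$, and hence $|v(0)|<2\cdot10^{-4}$.

On the other hand, $2\beta(N-1)=1$. Theorem 3.1 therefore covers all initial data and all sequences of rooted graphs, and gives

$$
\sup_{t}D(x(t))\le\sinh\big(\operatorname{arsinh}D(x(0))+10\,D(v(0))\big).
$$

## V. Conclusion

The theorem of Li and Ha follows from the one-step inequality (5) and a telescoping sum. The network enters the proof once, to supply an arc into a set that misses the root. Since graphs at different times are never compared, a change of leader needs no separate treatment. For $h\le1/N$ and data satisfying (10), the argument covers every sequence of rooted graphs, including the fixed-leader topologies of [6], [10].

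## References

[1] M. Cao, A. S. Morse and B. D. O. Anderson, Reaching a consensus in a dynamically changing environment: A graphical approach, *SIAM J. Control Optim.* 47 (2008), 575–600.

[2] F. Cucker and J.-G. Dong, On flocks under switching directed interaction topologies, *SIAM J. Appl. Math.* 79 (2019), 95–110.

[3] F. Cucker and S. Smale, Emergent behavior in flocks, *IEEE Trans. Automat. Control* 52 (2007), 852–862.

[4] R. L. Dobrushin, Central limit theorem for nonstationary Markov chains I, *Theory Probab. Appl.* 1 (1956), 65–80.

[5] J.-G. Dong, S.-Y. Ha, J. Jung and D. Kim, Emergence of stochastic flocking for the discrete Cucker-Smale model with randomly switching topologies, arXiv:1912.11949.

[6] J. Shen, Cucker-Smale flocking under hierarchical leadership, *SIAM J. Appl. Math.* 68 (2007), 694–719.

[7] S.-Y. Ha and J.-G. Liu, A simple proof of the Cucker-Smale flocking dynamics and mean-field limit, *Commun. Math. Sci.* 7 (2009), 297–325.

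[8] J. M. Hendrickx and J. N. Tsitsiklis, Convergence of type-symmetric and cut-balanced consensus seeking systems (extended version), arXiv:1102.2361.

[9] Z. Li and S.-Y. Ha, Cucker-Smale flocking with alternating leaders, arXiv:1310.3875.

[10] Z. Li and X. Xue, Cucker-Smale flocking under rooted leadership with fixed and switching topologies, *SIAM J. Appl. Math.* 70 (2010), 3156–3174.

[11] T. A. Sarymsakov, Inhomogeneous Markov chains, *Theory Probab. Appl.* 6 (1961), 178–185.

[12] C. W. Wu, Synchronization and convergence of linear dynamics in random directed networks, *IEEE Trans. Automat. Control* 51 (2006), 1207–1210.

[13] B. Charron-Bost, M. Függer and T. Nowak, Approximate consensus in highly dynamic networks: The role of averaging algorithms, arXiv:1408.0620.
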